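# On Global Physical Realizability of Nonlinear Quantum Stochastic Differential Equations with a Prescribed Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonlinear quantum stochastic differential equation (QSDE) can satisfy the algebraic conditions for physical realizability and still explode. We determine which polynomial drifts, in any number of modes, are the exact drift of a Markovian open quantum system whose moments stay finite for all time. The noise may be chosen freely, the Hamiltonian and coupling need not be polynomial, and an auxiliary system is allowed. The necessary and sufficient condition is solvability of a finite-dimensional convex differential inclusion for the first two moments. For nonlinear drifts whose leading term lies outside a proper algebraic set, we reduce it to an explicit sign test on that term. We exhibit a globally exponentially stable vector field whose Weyl quantization has no realization, and a realizable drift whose moments explode under every classical martingale noise.

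## 1 Introduction

In coherent feedback control, a quantum plant is regulated by a second quantum system, without measurement [1,2]. A design procedure typically produces equations of motion for the controller, and one must then decide whether any open quantum system obeys them. This is the problem of physical realizability.

For linear QSDEs, James, Nurdin and Petersen [1] gave algebraic conditions and showed that every linear drift satisfies them once suitable quantum noises are added. Vuglar and Petersen [3] found the number of noises required.

The nonlinear theory has also been algebraic. Following a special case in [4], Emzir, Woolley and Petersen [5] characterized the equations

$$d\mathbf x=\mathbf f(\mathbf x)\,dt+\mathbf g\,dA^*+\mathbf g^*dA \tag{1}$$

whose coefficients come from a Hamiltonian $H$ and a coupling operator $L$. Here $\mathbf x$ is a vector of positions and momenta. Chia, Mok, Kwek and Noh [6] constructed a Lindblad expression for every single-mode polynomial drift. Li [7] gave a simpler semiclassical construction, and pointed out that the existence of a conservative semigroup is a stronger problem than the algebraic one.

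The difference matters because nonlinear dynamics can reach infinity in finite time. For a given pair $(H,L)$, there are sufficient conditions for conservativity and for the moment equations [8,9]. Self-adjointness of a polynomial Hamiltonian can be tested numerically for one mode [10] and is undecidable in general [11]. The designer's question is the inverse one: given $\mathbf f$, does *some* choice of noise produce dynamics for all time?

We answer this question for all polynomial drifts, with "dynamics for all time" understood to include finite moments (Definition 1). There are three results.

* A drift is realizable exactly when its equation for the mean and its inequality for the second moments can be solved, on a common time interval, from every initial mean. Higher moments need only be those of a quantum state at each instant (Theorem 7).
* Suppose the drift is nonlinear, and no nonzero linear form or positive semidefinite quadratic form is nondecreasing along its leading term. Then (1) has a unitary solution with one field and no auxiliary system (Theorem 13).
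* In every degree $d\ge2$ and for every number of modes, a sign test decides realizability for almost every leading term, whatever the lower order terms (Theorem 17).

The first result has no classical counterpart. Classical martingale noise cannot decrease the expectation of any convex function [12], so every convex function is a potential obstruction. Only the linear and quadratic obstructions survive in the quantum case. This parallels the theorem that matrix convex polynomials have degree at most two [13], although we do not use that theorem.

Throughout, $\mathbf g$ is not prescribed, and the operators $H,L$ that we construct are not polynomials. Theorem 7 concerns the master equation and allows an auxiliary system. Its necessity part rests on Lindblad's dissipation inequality [14]. Its sufficiency part borrows dark states from reservoir engineering [15], a clock variable from [16], and a dilation of Hermitian tuples of the kind studied in [17].

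Section 2 sets up the definitions and lemmas. Section 3 proves the general criterion, and Section 4 derives the conditions on the leading term. Section 5 contains examples and Section 6 concludes.

### 1.1 Notation

There are $m$ modes, $n=2m$, and $\hbar=1$. The vector $\mathbf x=[\mathbf q^\top\ \mathbf p^\top]^\top$ acts on $\mathfrak h=L^2(\mathbb R^m)$ and satisfies $[x_i,x_j]=i\Sigma_{ij}$. The photon number is $N$, and $\mathcal D$ is the span of its eigenvectors. A *finite-photon state* is a density operator supported on a finite-dimensional subspace of $\mathcal D$. The coherent state with mean $y\in\mathbb R^n$ is $|y\rangle$.

A polynomial $X$ in $\mathbf x$ has Weyl symbol $X^W(y)$, and $X=\mathrm{Op}(X^W)$. A *drift* is a vector $\mathbf f$ of $n$ formally self-adjoint polynomials of degree at most $d$, where $d\ge1$. Its *leading term* $F$ is the homogeneous part of degree $d$ of $\mathbf f^W$. Inner products are antilinear in the first argument, and $c,C$ denote positive constants.

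## 2 Preliminaries

We first define realizability, and then state the tools for the constructions. Every lemma in this article is proved in the Appendix.

### 2.1 Open Quantum System Dynamics

The evolution of a system coupled to one field satisfies [18]

$$dU=(L\,dA^*-L^*dA+G\,dt)U,\qquad G=-iH-\tfrac12L^*L. \tag{2}$$

Formally, $\mathbf x(t)=U(t)^*\mathbf xU(t)$ then obeys (1) with

$$f_i=G^*x_i+x_iG+L^*x_iL,\qquad g_i=[x_i,L]. \tag{3}$$

Physical realizability in [5] means that (3) holds. For vacuum input, the state obeys the master equation

$$\dot\rho=G\rho+\rho G^*+L\rho L^*. \tag{4}$$

Call a trace class operator $\rho$ *smooth* if $(N+1)^k\rho(N+1)^k$ is trace class for all $k$.

**Definition 1.** A drift $\mathbf f$ is *globally physically realizable*, or simply *realizable*, if there are a Hilbert space $\mathfrak k$ with a state $\kappa$, a semigroup $(\mathcal T_t)_{t\ge0}$ of completely positive trace preserving maps on the trace class of $\mathfrak h\otimes\mathfrak k$, and a linear space $\mathcal R$ of smooth operators, such that:

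(a) $\mathcal R$ contains $\sigma\otimes\kappa$ for each finite-photon state $\sigma$, and is invariant under $\mathcal T_t$ and under left and right multiplication by the $x_i$;

(b) $\operatorname{tr}(X\mathcal T_t\rho)$ is continuous in $t$ for all polynomials $X$ and all $\rho\in\mathcal R$;

(c) $\frac{d}{dt}\operatorname{tr}(x_i\mathcal T_t\rho)=\operatorname{tr}(f_i\mathcal T_t\rho)$ for all $\rho\in\mathcal R$.

No form is imposed on the generator, so any number of noise channels is allowed. The definition covers every model in which all smooth states stay smooth, have continuous moments and satisfy (c). In that case their linear span serves as $\mathcal R$, by polarization.

### 2.2 Moment Curves

Fix self-adjoint polynomials which, together with $1$, form a basis of the polynomials of degree at most $d+1$. Their expectations in a state form its *moment vector* $z$. Let $\mathcal Z$ be the convex set of moment vectors of finite-photon states, with interior $\mathcal Z^\circ$ and closure $\overline{\mathcal Z}$. The following are affine functions of $z$, and the last two are Hermitian matrices:

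$$\mu=\langle\mathbf x\rangle,\qquad v=\langle\mathbf f\rangle,\qquad K=\langle\mathbf x\mathbf x^\top\rangle,\qquad B=\langle\mathbf f\mathbf x^\top+\mathbf x\mathbf f^\top\rangle .$$

**Lemma 2.**

(a) The moment vector of every smooth state lies in $\overline{\mathcal Z}$, and $\mu(\mathcal Z^\circ)=\mathbb R^n$.

(b) $K\ge\mu\mu^\top$ on $\overline{\mathcal Z}$, and $K>\mu\mu^\top$ on $\mathcal Z^\circ$.

(c) If $Y$ is a self-adjoint polynomial of degree $k\ge2$ whose leading symbol is positive for $y\ne0$, then $\langle Y\rangle\ge c(\operatorname{tr}K)^{k/2}-C$ in every smooth state.

**Definition 3.** A *moment curve* on $[0,T]$ is a continuous map $z:[0,T]\to\overline{\mathcal Z}$ with $z(0)\in\mathcal Z^\circ$ such that

$$\dot\mu=v,\qquad K(t)-K(s)\ge\int_s^tB(u)\,du\quad(s\le t). \tag{5}$$

This is a convex differential inclusion for $(\mu,K)$, in which the higher moments act as controls. For $\mathbf f=A\mathbf x$ and a differentiable curve, $\dot K-B$ is a positive semidefinite noise matrix with imaginary part $-(A\Sigma+\Sigma A^\top)/2$. This is the commutation preservation identity of [1].

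The next lemma makes the inequality strict and represents the curve by vectors.

**Lemma 4.** Suppose that every point of $\mathbb R^n$ is the initial mean of a moment curve on $[0,T]$, and put $\theta=T/2$. For each $b\in\mathbb R^n$ there are an integer $r$, a smooth curve of unit vectors $\Psi(\tau)$, $0\le\tau\le\theta$, in a finite-dimensional subspace of $\mathcal D\otimes\mathbb C^r$, and a real $\chi\in C_c^\infty(0,\theta/2)$ with $\int\chi^2=1$, such that the moment vectors of $\Psi(\tau)$ lie in $\mathcal Z^\circ$,

$$\dot\mu=v,\qquad \dot K-B>0, \tag{6}$$

and $\int\chi(\tau)^2\mu(\tau)\,d\tau=b$.

### 2.3 Dark Vectors and Unbiased Measurements

A vector is *dark* if the coupling operator annihilates it. Condition (6) allows a system with drift $\mathbf f$ to follow $\Psi(\tau)$ while remaining dark.

**Lemma 5.** Let $\Psi(\tau)$ be a smooth curve of unit vectors satisfying (6), with $\Psi,x_1\Psi,\dots,x_n\Psi$ linearly independent for each $\tau$. Let $\mathcal W\subset\mathcal D\otimes\mathbb C^r$ be a finite-dimensional space containing $\Psi$, $\dot\Psi$ and their images under the $x_i$ and $f_i$. There is a continuous family $G(\tau)$ of operators on $\mathcal W$ such that $M=-G-G^*$ is positive semidefinite with kernel $\mathbb C\Psi$, and

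$$G\Psi=\dot\Psi=-G^*\Psi,\qquad (f_i-G^*x_i-x_iG)\Psi=0. \tag{7}$$

On the remaining vectors, the drift will be produced by jumps to dark vectors with prescribed means. The jump probabilities come from the following measurement.

**Lemma 6.** Let $\mathcal E=\bigoplus_{k\ge0}\mathcal E_k$ be an algebraic orthogonal sum of finite-dimensional blocks, and let $Z_1,\dots,Z_n:\mathcal E\to\mathcal E$ be symmetric. There are operators $E_b\ge0$, $b\in\mathbb Z^n$, with

$$\sum_bE_b=1,\qquad\sum_bb_iE_b=Z_i. \tag{8}$$

Each $E_b$ is supported on finitely many blocks, and only finitely many $E_b$ are nonzero on any one block.

Suppose the $Z_i$ depend measurably on a parameter, and map each block into a fixed finite sum of blocks with norm bounded in that parameter. Then the $E_b$ can be chosen measurable, with both finiteness properties uniform in the parameter.

## 3 Main Results

**Theorem 7.** For any drift $\mathbf f$, the following are equivalent.

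1. $\mathbf f$ is globally physically realizable.
2. For some $T>0$, every point of $\mathbb R^n$ is the initial mean of a moment curve on $[0,T]$.
3. $\mathbf f$ is realized by a master equation (4) on some space $\mathfrak h\otimes\mathfrak k$, with a time-independent self-adjoint Hamiltonian and a single time-independent coupling operator.

**Proof.** Clearly 3 implies 1.

Assume 1. Take $a\in\mathbb C^n$, put $X=a^\top\mathbf x$, and let $\rho\in\mathcal R$ be a state. By complete positivity,

$$\begin{bmatrix}\mathcal T_s\rho&\mathcal T_s(\rho X^*)\\ \mathcal T_s(X\rho)&\mathcal T_s(X\rho X^*)\end{bmatrix}\ge0 .$$

All entries are smooth. Multiply on the left by the row $[X,\,-1]$ and on the right by its adjoint, and take the trace. This gives

$$\operatorname{tr}(X^*X\mathcal T_s\rho)\ge2\operatorname{Re}\operatorname{tr}\big(X^*\mathcal T_s(X\rho)\big)-\operatorname{tr}(X^*X\rho).$$

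By Definition 1(c) applied to $X\rho$, the right side is $\operatorname{tr}(X^*X\rho)+s\,a^\dagger Ba+o(s)$.

Apply this at every point of a trajectory $\mathcal T_t(\sigma\otimes\kappa)$. The continuous function $a^\dagger\big(K(t)-\int_0^tB\big)a$ has nonnegative lower right derivative, so it is nondecreasing. Hence (5) holds. By Lemma 2(a), we can choose $\sigma$ with an interior moment vector and any mean. This proves 2.

Now assume 2. We prove 3 in three steps.

*Step 1: the space.* For each $b\in\mathbb Z^n$, take $r_b,\Psi_b,\chi_b$ from Lemma 4. Put

$$\mathcal H=\Big(\bigoplus_{b\in\mathbb Z^n}L^2(\mathbb R,d\tau;\ \mathfrak h\otimes\mathbb C^{r_b})\Big)\otimes\ell^2=\mathfrak h\otimes\mathfrak k .$$

We call the summands *sectors* and $\tau$ the *clock*. Fix an isometry $\iota:\mathcal H\to\ell^2$.

By Lemma 2(b), the vectors $\Psi_b,x_i\Psi_b$ are independent. For $\nu_b$ large enough, Lemma 5 therefore gives $G_b(\tau)$ on $\mathcal W_b=\{N\le\nu_b\}\otimes\mathbb C^{r_b}$ for $0\le\tau\le\theta$. Extend it by $-\frac12$ on $\mathcal W_b^\perp$, and put $G_b(\tau)=-\frac12$ for all other $\tau$. Let $G_0$ act in sector $b$ as multiplication by $G_b(\tau)$. Define

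$$M=-G_0-G_0^*,\qquad H=-i\partial_\tau+\tfrac i2(G_0-G_0^*),\qquad G=-iH-\tfrac12M=-\partial_\tau+G_0 .$$

In each sector $G_0$ is bounded. Thus $H$ is a direct sum of self-adjoint operators, and $G$ generates a contraction semigroup.

Let $\mathcal H_\nu$ be the closed subspace on which $|b|\le\nu$ and $N\le\nu_b+\nu$. These subspaces reduce $G$ and have dense union. Every polynomial maps each of them boundedly into another.

*Step 2: the coupling.* The symmetric operators $\Delta_i=f_i-G_0^*x_i-x_iG_0$ annihilate $\ker M$ at each $b$ and $\tau$, by (7). Hence

$$\Delta_i=M^{1/2}Z_iM^{1/2},\qquad Z_i=M^{-1/2}\Delta_iM^{-1/2},$$

where $M^{-1/2}$ is set to zero on the kernel. The kernel has constant dimension on $[0,\theta]$, so $M^{-1/2}$ is bounded in each sector.

Apply Lemma 6 in each sector, with parameter $\tau$, taking as blocks $\mathcal W_b$ and the higher eigenspaces of $N$. Taking direct sums gives operators $E_b$ on $\mathcal H$ which satisfy (8). Only finitely many of them are nonzero on any $\mathcal H_\nu$.

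Let $\Xi_b$ be the unit vector $\chi_b(\tau)\Psi_b(\tau)$ in sector $b$. Then $\langle\Xi_b,x_i\Xi_{b'}\rangle=\delta_{bb'}b_i$. Define

$$J\xi=\sum_b\Xi_b\otimes\iota(E_b^{1/2}\xi),\qquad L=JM^{1/2}.$$

The operator $L$ maps each $\mathcal H_\nu$ boundedly into some $\mathcal H_{\nu'}$. By (8), $J^*J=1$ and $J^*x_iJ=Z_i$. Therefore, as forms on $\bigcup_\nu\mathcal H_\nu$,

$$G_0^*+G_0+L^*L=0,\qquad G_0^*x_i+x_iG_0+L^*x_iL=f_i. \tag{9}$$

Since $G_b\Psi_b=\dot\Psi_b$, differentiation shows that

$$(e^{uG}\Xi_b)(\tau)=\chi_b(\tau-u)\Psi_b(\tau),\qquad 0\le u\le\theta/2 .$$

This vector is annihilated by $M$. Consequently

$$Le^{uG}L=0,\qquad 0\le u\le\theta/2. \tag{10}$$

In other words, consecutive jumps are separated by a fixed time, however large the state is.

*Step 3: the dynamics.* Let $\mathcal R$ consist of the trace class operators supported on some $\mathcal H_\nu$. For $\rho\in\mathcal R$, define the usual series solution of (4):

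$$\mathcal T_t\rho=\sum_{k\ge0}\int_{0<t_1<\dots<t_k<t}D_k\rho D_k^*\,dt_1\cdots dt_k,\qquad D_k=e^{(t-t_k)G}L\cdots e^{(t_2-t_1)G}Le^{t_1G}.$$

By (10), all terms with $k>1+2t/\theta$ vanish. On a bounded time interval, $\mathcal T_t\rho$ is therefore supported on one $\mathcal H_\nu$ and is continuous in trace norm. The maps $\mathcal T_t$ are completely positive. Splitting the integrals gives the semigroup law and

$$\mathcal T_t\rho=\mathcal S_t\rho+\int_0^t\mathcal S_{t-s}\big(L(\mathcal T_s\rho)L^*\big)\,ds,\qquad \mathcal S_t\rho=e^{tG}\rho e^{tG^*}. \tag{11}$$

Let $X$ be $1$ or $x_i$. It commutes with translations of the clock, and $G_0$ is bounded on $\mathcal H_\nu$. Hence $\operatorname{tr}(X\mathcal S_t\rho)$ has derivative $\operatorname{tr}\big((G_0^*X+XG_0)\mathcal S_t\rho\big)$. Now (11) gives

$$\frac d{dt}\operatorname{tr}(X\mathcal T_t\rho)=\operatorname{tr}\big((G_0^*X+XG_0+L^*XL)\mathcal T_t\rho\big).$$

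By (9), the trace is preserved and Definition 1(c) holds. Since $\mathcal R$ is dense, $\mathcal T_t$ extends to a completely positive trace preserving semigroup on the whole trace class. Conditions (a) and (b) hold with any state $\kappa$ supported in one sector. ∎

The theorem gives the following tests.

**Corollary 8.** The drift is not realizable if, for some $\gamma>1$, one of the following inequalities holds in all finite-photon states.

(a) $\langle\eta^\top\mathbf f\rangle\ge c|\eta^\top\mu|^\gamma-C$, where $0\ne\eta\in\mathbb R^n$.

(b) $\langle Y\rangle\ge c\langle V\rangle^\gamma-C$, where

$$V=\sum_lX_l^*X_l,\qquad Y=\sum_l\big((a_l^\top\mathbf f)^*X_l+X_l^*(a_l^\top\mathbf f)\big),$$

and $X_l=a_l^\top\mathbf x+\beta_l$ are finitely many complex affine forms, not all constant.

**Proof.** The inequalities extend to $\overline{\mathcal Z}$. By (5), the function $h=\eta^\top\mu$ or $h=\langle V\rangle$ satisfies $h(t)-h(s)\ge\int_s^t(c|h|^\gamma-C)$ along any moment curve. The initial mean can be chosen to force $h(0)$ to be arbitrarily large, using Lemma 2(b) in the second case. Then $h$ blows up before any prescribed time $T$. ∎

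**Corollary 9.** Suppose that

$$\xi^\top\mathbf x+\eta^\top\mathbf f+\sum_{i,j}P_{ij}(f_ix_j+x_if_j) \tag{12}$$

is unbounded below on $\mathcal D$ for every nonzero triple with $\xi,\eta\in\mathbb R^n$ and $P=P^\dagger\ge0$. Then $\mathbf f$ is realizable.

**Proof.** The convex set $\{(\mu,v,B+\Gamma):z\in\mathcal Z^\circ,\ \Gamma\ge0\}$ lies in no half-space, so it is the whole space. In particular it contains $(b,0,0)$ for every $b$. The corresponding $z$ is a constant moment curve with mean $b$. ∎

**Corollary 10.** If $d\le3$ and $y^\top\mathbf f^W(y)\le C(1+|y|^2)$, then $\mathbf f$ is realizable.

**Proof.** The polynomial $\hat f(y)=\langle y|\mathbf f|y\rangle$ differs from $\mathbf f^W$ by an affine function, so it satisfies a bound of the same form. In the state $|y\rangle$, the matrix $K-yy^\top$ is constant and $B-\hat fy^\top-y\hat f^\top$ has degree at most two. Choose $\lambda>0$ so that the latter is at most $\lambda(1+|y|^2)I$.

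Consider the classical equation

$$dy_t=\hat f(y_t)\,dt+\sqrt{\lambda(1+|y_t|^2)}\,dW_t,$$

with a nondegenerate Gaussian initial law of mean $b$. Its coefficients are locally Lipschitz and satisfy the monotone growth condition. It therefore has a global solution with all moments locally bounded [19, Chapter 2].

Let $z(t)$ be the expected moment vector of $|y_t\rangle$. It is continuous, and Itô's formula gives (5). If $z(0)$ were not interior, some nonzero polynomial would have zero expectation in almost every coherent state, which is impossible. ∎

This includes the van der Pol oscillator and every quadratic drift whose nonlinear part conserves $|y|^2$.

## 4 Conditions on the Leading Term

In this section $d\ge2$. We first remove the auxiliary system and solve the QSDE itself.

**Definition 11.** The leading term $F$ is *unobstructed* if there is no nonzero $\eta\in\mathbb R^n$ with $\eta^\top F(y)\ge0$ for all $y$, and no nonzero real matrix $P\ge0$ with $y^\top PF(y)\ge0$ for all $y$.

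**Lemma 12.** Let $F$ be unobstructed. For every $b\in\mathbb R^n$ and every $\nu$, there is a unit vector $\Psi\in\mathcal D$, supported on $N>\nu$, with $\mu=b$, $v=0$ and $B<0$. The vectors $\Psi,x_1\Psi,\dots,x_n\Psi$ are linearly independent.

**Theorem 13.** Let $F$ be unobstructed. There are operators $H,L,L^*:\mathcal D\to\mathcal D$, with $H$ symmetric, which satisfy (3) and for which (2) has a unitary solution. The operators $\mathbf x(t)=U(t)^*\mathbf xU(t)$ satisfy (1), with $\mathbf g=U(t)^*[\mathbf x,L]U(t)$, on products of vectors of $\mathcal D$ with exponential vectors. Every finite-photon state keeps a bounded photon number for all time. In particular, $\mathbf f$ is realizable with $\mathfrak k=\mathbb C$.

**Proof.** By Lemma 12, choose vectors $\Psi_1,\Psi_2,\dots$ so that each $b\in\mathbb Z^n$ occurs infinitely often as a mean. Choose them successively, so that $\Psi_l,x_i\Psi_l,f_i\Psi_l$ lie in a finite interval of photon numbers and these intervals are disjoint. The intervals and the remaining eigenspaces of $N$ split $\mathcal D$ into finite-dimensional blocks.

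On the $l$th interval, define $G$ by Lemma 5 for the constant curve $\Psi_l$. On the other blocks, put $G=-\frac12$. Let $M=-G-G^*$ and $H=\frac i2(G-G^*)$. Then $\mathcal D_0=\operatorname{span}\{\Psi_l\}$ is the kernel of $M$, and it is annihilated by $H$ and by $\Delta_i=f_i-G^*x_i-x_iG$.

Apply Lemma 6 to $Z_i=M^{-1/2}\Delta_iM^{-1/2}$. Let $J_b$ be an isometry from the finite-dimensional range of $E_b$ into the span of the $\Psi_l$ with mean $b$. Put

$$J=\sum_bJ_bE_b^{1/2},\qquad L=JM^{1/2}.$$

Both $J$ and $J^*$ preserve $\mathcal D$. Since $\langle\Psi_l,x_i\Psi_{l'}\rangle=0$ for $l\ne l'$, we have $J^*J=1$ and $J^*x_iJ=Z_i$. Thus $L^*L=M$ and $L^*x_iL=\Delta_i$, which gives (3).

We claim that every $\psi\in\mathcal D$ lies in a finite-dimensional subspace of $\mathcal D$ invariant under $H,L,L^*$. Let $\psi_0$ be its component in $\mathcal D_0$. Take a finite sum of blocks containing $\psi$ and $L^*\psi$, and let $\mathcal B$ be the part of that sum orthogonal to $\mathcal D_0$. Both $H$ and $M^{1/2}$ preserve $\mathcal B$. Moreover $H$ and $L$ vanish on $\mathcal D_0\supset J\mathcal B$, while

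$$L\mathcal B\subset J\mathcal B,\qquad L^*\mathcal B=0,\qquad L^*J\mathcal B\subset\mathcal B,\qquad L^*\psi_0=L^*\psi\in\mathcal B .$$

Hence $\mathcal W=\mathcal B+J\mathcal B+\mathbb C\psi_0$ is invariant.

On each such space, (2) has bounded coefficients and so a unique unitary solution [18]. These solutions agree by uniqueness, and they extend to a unitary $U(t)$. This also proves the bound on the photon number.

Finally, choose a larger invariant space $\mathcal W'$ containing all $x_i\mathcal W$. The quantum Itô formula for the compression of $x_i$ to $\mathcal W'$ gives (1) on $\mathcal W$. Definition 1 holds with $\mathcal R$ the span of the finite-photon states. ∎

**Remark 14.** The construction can retain a given model at low energy. Let $H^0,L^0_1,\dots,L^0_s$ act on $\{N\le\nu\}$, for instance as truncations of a polynomial model from [5], and let $\varepsilon>0$. Make this subspace the first block, and on it put

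$$G=-iH^0-\tfrac12\sum_kL_k^{0*}L_k^0-\tfrac\varepsilon2,\qquad M=\varepsilon .$$

Subtract $\sum_kL_k^{0*}x_iL_k^0$ from $\Delta_i$. The same proof gives a system with $s+1$ fields and drift exactly $\mathbf f$. Started in the first block with vacuum input, it follows the given model up to time $t$ with probability $e^{-\varepsilon t}$.

For the converse in odd degree, singular matrices $P$ need separate treatment. The outcome depends on $m$ and $d$.

**Lemma 15.** Let $d$ be odd, with $d=3$ or $m\ge2$. Suppose a real matrix $P\ge0$ of rank at least $n-1$ satisfies

$$y^\top PF(y)\ge c|y|^{d-1}y^\top Py\quad\text{for all }y. \tag{13}$$

Then $\mathbf f$ is not realizable.

**Lemma 16.** Let $m=1$ and let $d\ge5$ be odd. Suppose that no real $P>0$ satisfies $y^\top PF(y)\ge0$ for all $y$. Suppose also that $qF_2-pF_1$ and $\det DF$ have no common real zero $y=(q,p)\ne0$. Then $\mathbf f$ is realizable.

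**Theorem 17.** For each $m\ge1$ and $d\ge2$, there is a proper algebraic set of leading terms outside which the following hold.

1. If $d$ is even, then $\mathbf f$ is realizable if and only if there is no $\eta$ with $\eta^\top F(y)>0$ for all $y\ne0$.
2. If $d$ is odd, and $d=3$ or $m\ge2$, then $\mathbf f$ is realizable if and only if there is no nonzero real $P\ge0$ with $y^\top PF(y)\ge0$ for all $y$.
3. If $m=1$ and $d\ge5$ is odd, then $\mathbf f$ is realizable if and only if there is no real $P>0$ with $y^\top PF(y)>0$ for all $y\ne0$.

In cases 1 and 2, the realizable drifts have the unitary realization of Theorem 13.

**Proof.** In each case, let $\mathcal A$ be the set of leading terms for which the stated $\eta$ or $P$ exists. It is semialgebraic, so its boundary has positive codimension. A semialgebraic set of positive codimension lies in a proper algebraic set [20, Chapter 2]. We discard the boundary of $\mathcal A$ and one further such set in each case.

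*Case 1.* If $F\in\mathcal A$, Lemma 2(b,c) and Corollary 8(a) exclude realizability.

Discard those $F$ for which the map $P\mapsto y^\top PF$ on symmetric matrices is not injective. This algebraic set is proper, as $F_i=y_i^d$ shows. Let $F\notin\overline{\mathcal A}$. No nonzero $\eta$ has $\eta^\top F\ge0$, since otherwise $F+\varepsilon|y|^d\eta\in\mathcal A$ for all $\varepsilon>0$. If $y^\top PF\ge0$, this odd polynomial vanishes, and so $P=0$. Hence $F$ is unobstructed.

*Case 2.* Let $F\notin\mathcal A$. If $\eta^\top F\ge0$, then $\eta^\top F=0$ by oddness, and taking $P=\eta\eta^\top$ shows that $\eta=0$. Hence $F$ is unobstructed.

Discard those $F$ which map some subspace of dimension $k$, $2\le k<n$, into itself. For a fixed subspace, this imposes $(n-k)\binom{k+d-1}{d}$ independent linear conditions. That number exceeds the dimension $k(n-k)$ of the Grassmannian, so the discarded set has positive codimension.

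If $F$ is interior to $\mathcal A$, then $F-c|y|^{d-1}y\in\mathcal A$ for small $c$, which gives (13) for some nonzero $P\ge0$. At $y\in\ker P$, the nonnegative function $y^\top PF$ vanishes, and so does its gradient $PF(y)$. Thus $F$ preserves $\ker P$, and $\dim\ker P\le1$. Lemma 15 applies.

*Case 3.* If $F\in\mathcal A$, use Lemma 2(c) and Corollary 8(b) with $V=\mathbf x^\top P\mathbf x$.

Discard the zero set of the resultant of $qF_2-pF_1$ and $\det DF$. It is proper, as $F=(p^d,q^d)$ shows. If $F\notin\overline{\mathcal A}$, then no $P>0$ has $y^\top PF\ge0$, since otherwise $F+\varepsilon|y|^{d-1}y\in\mathcal A$ for all $\varepsilon>0$. Lemma 16 applies. ∎

## 5 Examples

### 5.1 An Algebraically Realizable QSDE with No Global Realization

Section 5.2 of [5] starts from $f_1=q^3$ and finds $f_2$ so that the algebraic conditions hold. In Corollary 8(b), take $V=q^2$. Then

$$\langle Y\rangle=2\langle q^4\rangle\ge2\langle V\rangle^2 .$$

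Thus no choice of $f_2$, added noise or auxiliary system makes this controller globally realizable.

Likewise, Corollary 8(a) excludes every drift with $f_1=q^2$. For these drifts, the Lindblad expressions of [6] cannot generate dynamics satisfying Definition 1.

### 5.2 A Stable System with No Realization

Let $m=2$, $u=(q_1,p_1)$, $w=(q_2,p_2)$ and $r^2=|u|^2+|w|^2$. Let $\mathbf f$ be the Weyl quantization of

$$\dot u=-u-r^2|w|^2u,\qquad \dot w=-w+r^2|u|^2w .$$

Since $y^\top\mathbf f^W=-r^2$, every classical solution satisfies $|y(t)|=e^{-t}|y(0)|$.

In Corollary 8(b), take $X_1=(q_1+ip_1)/\sqrt2$ and $X_2=(q_2-ip_2)/\sqrt2$. Then $\langle V\rangle=\frac12\operatorname{tr}K$. The commutation relations give

$$Y^W=y^\top\mathbf f^W-\tfrac12\operatorname{div}_u\dot u+\tfrac12\operatorname{div}_w\dot w=r^4+2|u|^2|w|^2-r^2 .$$

By Lemma 2(c), $\langle Y\rangle\ge c\langle V\rangle^2-C$. The drift is therefore not realizable: the noise needed to preserve the commutation relations forces an explosion. In particular, Corollary 10 fails in degree five.

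### 5.3 Stabilization by Quantum Noise Alone

Let $m=1$, $r^2=q^2+p^2$, $\varepsilon>0$, and

$$\mathbf f^W=F=(p^3+\varepsilon r^2q,\ -q^3+\varepsilon r^2p).$$

The convex function $\Phi=q^4+p^4$ satisfies $\nabla\Phi\cdot F=4\varepsilon r^2\Phi\ge4\varepsilon\Phi^{3/2}$. Suppose a classical process starts at $y_0\ne0$, has locally bounded moments of all orders, and makes $y_t-\int_0^tF(y_s)ds$ a martingale. Itô's formula and convexity give

$$\mathbb E\,\Phi(y_t)\ge\Phi(y_0)+4\varepsilon\int_0^t\big(\mathbb E\,\Phi(y_s)\big)^{3/2}ds .$$

No such process exists for all time, for any $\varepsilon>0$.

The quantum threshold is different. In polar coordinates,

$$y^\top F=r^4\big(\varepsilon-\tfrac14\sin4\vartheta\big).$$

For $\varepsilon>\frac14$, Lemma 2(c) and Corollary 8(b) exclude realizability.

Let $\varepsilon<\frac14$. The field $F$ commutes with rotation by a right angle. If $y^\top PF\ge0$, adding the rotated inequality gives $(\operatorname{tr}P)\,y^\top F\ge0$, which for $P\ge0$ forces $P=0$. The components of $F$ are odd and linearly independent, so $\eta^\top F\ge0$ forces $\eta=0$. By Theorem 13, one mode and one field realize this drift, and all moments of each finite-photon state remain bounded for all time.

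## 6 Conclusions

When the noise is free and an auxiliary system is allowed, the first two moment relations are the only dynamical constraints on a polynomial quantum drift. For almost every nonlinear leading term they reduce to a sign test. They can fail for a stable classical system, and they can hold when no classical martingale noise keeps the moments finite.

Our realizations use large jumps and are existence proofs. We have not determined which drifts admit global realizations with polynomial $H$ and $L$, or with $\mathbf g$ prescribed at all energies.

## A Appendix

We use two facts about convex sets with nonempty interior. The set and its closure have the same interior. An average of points of the closure is interior whenever interior points carry positive weight.

### A.1 Proof of Lemma 2

A polynomial with the same expectation in all finite-photon states is constant. Hence $\mathcal Z$ lies in no hyperplane, and $\mathcal Z^\circ$ is nonempty and dense in $\overline{\mathcal Z}$. Truncation in $N$ shows that smooth states have moment vectors in $\overline{\mathcal Z}$. Coherent states then show that the convex set $\mu(\mathcal Z^\circ)$ is dense in $\mathbb R^n$, so it equals $\mathbb R^n$.

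For $a\ne0$ and $X=a^\top\mathbf x-\beta$, the expectation $\langle X^*X\rangle$ is a nonconstant affine function of $z$ which is nonnegative on $\overline{\mathcal Z}$. It is therefore positive on $\mathcal Z^\circ$. At a given $z$, taking $\beta=a^\top\mu(z)$ proves (b).

For (c), write $\langle Y\rangle$ as the integral of the antinormal symbol of $Y$ against the Husimi probability density. This symbol has the same leading part as $Y^W$, so it is at least $c|y|^k-C$. The Husimi mean of $|y|^2$ is $\operatorname{tr}K+m$, and Jensen's inequality finishes the proof. ∎

### A.2 Proof of Lemma 4

*Strict inequality.* Let $z$ be a moment curve on $[0,T]$. Choose a simplex with vertices $b_0,\dots,b_n$ containing the path of its mean, and let $\beta_j(t)$ be the barycentric coordinates of that path.

Let $z^j$ be the average of $2n$ moment curves with initial means $b_j\pm Re_i$. This is a moment curve with initial mean $b_j$. By Lemma 2(b), for large $R$,

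$$K(z^j(0))\ge(R^2/n)I\ge K(z(t))+I\quad\text{for all }t\in[0,T].$$

Put $\varepsilon=1/(2T)$ and

$$\tilde z(t)=(1-\varepsilon t)z(t)+\varepsilon\int_0^t\sum_j\beta_j(s)\,z^j(t-s)\,ds .$$

The weights sum to one, and $\tilde z(0)=z(0)$. Since $z^j(t-s)$ is interior for $s$ near $t$, every $\tilde z(t)$ is interior.

Differentiate in the sense of distributions. The terms arising from the changing weights are

$$\varepsilon\Big(\sum_j\beta_j(t)z^j(0)-z(t)\Big).$$

They contribute zero to $\dot\mu$ and at least $\varepsilon I$ to $\dot K$. The other terms obey (5). Hence $\tilde z$ satisfies $\dot\mu=v$ and $\dot K\ge B+\varepsilon I$.

*Smoothing.* Construct such curves with the $2n$ initial means $b\pm e_i$. Take a real $\chi\in C_c^\infty(0,\delta)$ with $\int\chi^2=1$ and $\delta<\theta/2$. Replace each curve by $\int\chi(s)^2\tilde z(\tau+s)\,ds$. The new curves are smooth and interior on $[0,\theta]$, and they satisfy (6).

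As $\delta\to0$, their averaged means $\int\chi^2\mu$ tend to $b\pm e_i$. For small $\delta$, the point $b$ is therefore a convex combination of these averages. Let $z(\tau)$ be the same combination of the curves.

*Representation by vectors.* Locally in $\tau$, the point $z(\tau)$ is interior to a simplex with vertices in $\mathcal Z$. Its barycentric coordinates are smooth and positive, so they have smooth square roots. Each vertex is a finite mixture of moment vectors of unit vectors in $\mathcal D$. A finite smooth partition of unity of the form $\sum_j\zeta_j^2=1$ now gives

$$z(\tau)=\sum_{l=1}^rw_l(\tau)^2z(\psi_l),\qquad\sum_lw_l^2=1,$$

with smooth real $w_l$ and unit vectors $\psi_l\in\mathcal D$. Take $\Psi(\tau)=\sum_lw_l(\tau)\,\psi_l\otimes e_l$. ∎

### A.3 Proof of Lemma 5

Put $u_0=\Psi$, $u_i=x_i\Psi$, $w_0=-\dot\Psi$ and $w_i=f_i\Psi-x_i\dot\Psi$. Let $Q$ be the orthogonal projection onto the span of $u_0,\dots,u_n$. Define $S$ by $Su_j=w_j$ and $S(1-Q)=0$, and put

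$$G^*=S-S^*(1-Q)-\tfrac12(1-Q).$$

This family is continuous. It satisfies $G^*u_j=w_j$ and

$$M=-Q(S+S^*)Q+(1-Q).$$

For $1\le i,j\le n$, direct substitution gives

$$\langle u_0,Mu_0\rangle=\tfrac{d}{d\tau}\|\Psi\|^2=0,\qquad\langle u_0,Mu_i\rangle=\dot\mu_i-v_i=0,\qquad\langle u_i,Mu_j\rangle=\dot K_{ij}-B_{ij}.$$

By (6), $M\ge0$ with kernel $\mathbb C\Psi$. Thus $G\Psi=-G^*\Psi=\dot\Psi$. The last identity in (7) is $G^*u_i=w_i$. ∎

### A.4 Proof of Lemma 6

Merge consecutive blocks so that every $Z_i$ maps the first $k$ blocks into the first $k+1$. By symmetry, the $Z_i$ are then block tridiagonal. Let $\Pi_k$ be the block projections, and put

$$Z_{i,k}=\Pi_kZ_i\Pi_k+\Pi_kZ_i\Pi_{k+1}+\Pi_{k+1}Z_i\Pi_k .$$

Let $W_0=\Pi_0+\frac12\Pi_1$, and $W_k=\frac12(\Pi_k+\Pi_{k+1})$ for $k\ge1$. Then $\sum_kZ_{i,k}=Z_i$ and $\sum_kW_k=1$.

Choose strictly increasing positive integers $R_k\ge2n\max_i\|Z_{i,k}\|$. Define

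$$E_{\pm R_ke_i}=\frac1{2n}\Big(W_k\pm\frac n{R_k}Z_{i,k}\Big),$$

and let all other $E_b$ vanish. These operators are positive semidefinite and satisfy (8). With a parameter, the merging and the $R_k$ can be chosen independently of it. ∎

### A.5 Proof of Lemma 12

Put $w(y)=\big(y,\ F(y),\ F(y)y^\top+yF(y)^\top\big)$, with third entry in the real symmetric matrices, and let

$$\mathcal C=\operatorname{conv}w(\mathbb R^n)+\{(0,0,\Gamma):\Gamma\ge0\}.$$

If $0$ were not interior to $\mathcal C$, separation would give a nonzero triple $(\xi,\eta,P)$ with $P\ge0$ and

$$\xi^\top y+\eta^\top F(y)+2y^\top PF(y)\ge0\quad\text{for all }y.$$

The three terms have degrees $1<d<d+1$. Scaling $y$ toward zero gives first $\xi=0$, and then $\eta^\top F\ge0$. Since $F$ is unobstructed, $\eta=0$ and then $P=0$, a contradiction.

Hence, for some $\delta>0$, the point $(0,0,-\delta I)$ is interior to a simplex in $\mathcal C$. Its vertices involve finitely many points $w(y_l)$. After a small perturbation, the norms $|y_l|$ are distinct and nonzero.

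Let $\psi_{l,R}$ be the normalized projection of $|Ry_l\rangle$ onto the photon numbers within $R^{3/2}$ of $R^2|y_l|^2/2$. By Poisson tail bounds, the projection changes each polynomial moment by $o(1)$. Thus, in the state $\psi_{l,R}$,

$$(\mu/R,\ v/R^d,\ B/R^{d+1})\to w(y_l)\quad\text{as }R\to\infty .$$

Replace each $w(y_l)$ by the real part of the left side. For large $R$, the perturbed simplex contains $(b/R,0,-\delta I)$. This gives weights $\lambda_l$ for which the mixture of the $\psi_{l,R}$ has

$$\mu=b,\qquad v=0,\qquad\operatorname{Re}B\le-\delta R^{d+1}I .$$

Since $\operatorname{Im}B=o(R^{d+1})$, we have $B<0$.

For large $R$, the photon number intervals lie above $\nu$ and are separated by more than $d+1$. Therefore $\Psi=\sum_l\sqrt{\lambda_l}\,\psi_{l,R}$ has the same moment vector as the mixture.

Finally, if $a^\top\mathbf x\,\Psi=\beta\Psi$, then $a^\dagger Ba=2\operatorname{Re}\big(\beta\,\overline{a^\top v}\big)=0$. Hence $a=0$, which proves independence. ∎

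### A.6 Proof of Lemma 15

If $P>0$, use Lemma 2(c) and Corollary 8(b) with $V=\mathbf x^\top P\mathbf x$. So let $\ker P=\mathbb Re$, where $|e|=1$.

Expanding (13) at $e$ gives $PF(e)=0$ and $h^\top P\,DF(e)h>0$ for nonzero $h\in\operatorname{ran}P$. Thus $P\,DF(e)$ maps $\operatorname{ran}P$ onto itself.

Let $F'$ be the part of $\mathbf f^W$ of degree $d-1$. Moving the origin to $y_0$ leaves $F$ unchanged and replaces $F'(e)$ by $F'(e)+DF(e)y_0$. We may therefore choose the origin so that $PF'(e)=0$. Corollary 8(b) permits this shift, since it allows affine forms.

Put $u=P^{1/2}y$ and $\Lambda=(1+|y|^2)^{1/2}$. Comparing $y$ with its projection on $\mathbb Re$ gives

$$|P^{1/2}(\mathbf f^W-F)(y)|\le C\Lambda^{d-2}(1+|u|).$$

In Corollary 8(b), take $X_i=(P^{1/2}\mathbf x)_i$. Then $V^W=|u|^2$ and $Y^W=2y^\top P\mathbf f^W$. By (13) and Young's inequality, with new constants at each step,

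$$Y^W\ge c|y|^{d-1}|u|^2-C\Lambda^{d-3}\ge c\sum_iu_i^{d+1}+c\sum_{|\alpha|=(d-1)/2}y^{2\alpha}|u|^2-C\Lambda^{d-3}. \tag{14}$$

We use the Fefferman–Phong inequality [21, Theorem 18.6.8]: if $a\ge0$ and $|\partial^\alpha a|\le C_\alpha\Lambda^{4-|\alpha|}$ for all $\alpha$, then $\mathrm{Op}(a)$ is bounded below. For a nonnegative polynomial $a$ of degree at most $d+1$, apply it to $a\Lambda^{3-d}$ and multiply on both sides by $\mathrm{Op}(\Lambda^{(d-3)/2})$. The first order terms of the Weyl product cancel in a symmetric product, and we obtain

$$\mathrm{Op}(a)\ge-C(N+1)^{(d-3)/2}.$$

Put $W_\alpha=\mathrm{Op}(y^\alpha)$. By the same cancellation, $W_\alpha VW_\alpha-\mathrm{Op}(y^{2\alpha}|u|^2)$ has degree at most $d-3$. Hence (14) gives

$$Y\ge c\sum_iX_i^{d+1}+c\sum_\alpha W_\alpha VW_\alpha+Y_0,$$

where $Y_0$ is a self-adjoint polynomial of degree at most $d-3$.

The last two terms together are bounded below. For $d=3$ this holds because $Y_0$ is constant. For $m\ge2$, we have $\operatorname{rank}P>m$, so the $X_i$ do not all commute, and the uncertainty relation gives $V\ge c_0>0$. Lemma 2(c) then applies to $cc_0\sum_\alpha W_\alpha^2+Y_0$.

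Jensen's inequality now gives $\langle Y\rangle\ge c\langle V\rangle^{(d+1)/2}-C$, and Corollary 8(b) applies. ∎

### A.7 Proof of Lemma 16

We verify the hypothesis of Corollary 9. Suppose (12) is bounded below on $\mathcal D$, and hence on Schwartz vectors. Its coherent state expectations show that $y^\top(\operatorname{Re}P)F\ge0$. Thus $\operatorname{Re}P$ is singular. Since $P\ge0$ is a $2\times2$ matrix, it is real and has rank at most one.

By Euler's identity, a nonzero zero of $F$ would be a common zero of the two forms in the hypothesis. So $F(y)\neq 0$ for $y\ne0$.

If $P=0$, then $\eta^\top F\ge0$, and so $\eta^\top F=0$ by oddness. If $\eta\ne0$, the remaining component of $F$ is odd and vanishes somewhere on the unit circle, which is impossible. Hence $\eta=0$, and then $\xi=0$.

If $P\ne0$, rotate the quadratures and rescale the triple so that $P=\operatorname{diag}(1,0)$. Then $qF_1\ge0$, which implies $F_1(0,p)=0$. The hypothesis at $(0,1)$ gives

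$$\lambda=\partial_qF_1(0,1)>0,\qquad F_2(0,1)\ne0 .$$

The expectation of (12) in the coherent state at $(0,p)$ is $\eta_2F_2(0,1)p^d+O(|p|^{d-1})$. Since $d$ is odd, $\eta_2=0$. A translation of $q$ removes $\eta_1$ without changing $F$. Up to a constant, the Weyl symbol of (12) is now $2qf_1^W+\xi^\top y$.

Take a real unit vector $\psi\in C_c^\infty(0,\infty)$ in the momentum representation, and put $\psi_R(p)=R^{-1/2}\psi(p/R)$. The expectation of $\mathrm{Op}(q^jp^l)$ in $\psi_R$ scales as $R^{l-j}$, and it vanishes for odd $j$. Since $d\ge5$, the expectation of (12) is

$$2\lambda R^{d-3}\langle\psi,\mathrm{Op}(q^2p^k)\psi\rangle+O(R^{d-4}),\qquad k=d-1 .$$

We have $\mathrm{Op}(q^2p^k)=qp^kq-\frac14k(k-1)p^{k-2}$. For $\psi(p)=p^{-(k-1)/2}\phi(\ln p)$ with $\phi\in C_c^\infty(\mathbb R)$ real, this gives

$$\langle\psi,\mathrm{Op}(q^2p^k)\psi\rangle=\int\phi'^2-\frac{k-1}4\int\phi^2 .$$

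The right side is negative when $\phi$ varies slowly enough. Letting $R\to\infty$ contradicts the lower bound. Thus only the zero triple makes (12) bounded below. ∎
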